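# A short proof of the misclassification formulas for dynamic clustering with shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main analytical result of Custodio João, Schaumburg, Lucas and Schwaab on dynamic clustering with shrinkage. Their model has two known cluster centers, symmetric Markov switching, and i.i.d. noise. The result consists of a recursion for the correct classification probabilities, a formula for the long-run misclassification rate, and the derivative of that rate at zero shrinkage. We write the classifier as a rule that keeps its old label inside a band and ignores it outside. The long-run rate then solves one scalar linear equation, and its derivative follows from a first-order expansion in the width of the band. The formula holds for any noise distribution, provided the state probabilities tend to one half and the denominator is nonzero. The derivative requires the noise cdf to be differentiable at the decision boundary. For symmetric noise with positive density there, and a switching probability strictly between zero and one half, a small amount of shrinkage lowers the long-run rate.

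**Key words:** dynamic clustering, shrinkage, hysteresis, misclassification, hidden Markov model.

**JEL classification:** C33, C38.

## 1 Introduction

We give a short, self-contained proof of the result that underpins the dynamic clustering method of Custodio João, Schaumburg, Lucas and Schwaab (2024), henceforth CSLS.[^1] Their method discourages short-lived cluster switches by moving each observation a fraction $\varepsilon$ towards the center of its previous cluster before classifying it. For two clusters with symmetric Markov switching and i.i.d. noise, they derive a recursion for the correct classification probabilities, the limiting misclassification rate, and its derivative at $\varepsilon=0$. These are their Proposition 3 and Corollaries 2 and 3, which together we call the main theorem. It explains when shrinkage has a lasting benefit.

The proof in CSLS is the only earlier one we know. It conditions on the previous label and expands each classification probability into four joint probabilities. It then inverts the resulting linear system explicitly, and differentiates the inverse through its cofactors and determinant. The existence of the limit is taken for granted.

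We condition on the position of the new observation instead. Outside a band around the midpoint of the two centers, the old label is irrelevant. Inside the band, it is copied. The probability of a correct label therefore has the form $a+rw$, where $r$ is the probability of the band and $w$ is the probability that the old label fits the new state. This form removes both of the longer computations:

- In the limit, $w$ differs from the correct classification probability by the same amount in both clusters. The misclassification rate thus solves a scalar equation, and no inverse has to be computed.
- At $\varepsilon=0$ we have $r=0$, so changes in $w$ have no first-order effect. The derivative can thus be found without solving the system or differentiating its solution.

The same form shows that the limit exists. We obtain the formulas of CSLS in full, including those for asymmetric noise, and we also reprove their one-step-ahead results for symmetric noise. Section 3 records the conditions that are implicit in their statements.

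Three strands of earlier work are related to our argument. First, a switch that holds its state between two thresholds is the classical trigger of Schmitt (1938); see Schubert and Radons (2017) for such devices under random input. Our contribution is only the use of this representation to shorten the proof. Second, the classifier is a decision rule with one bit of memory. Long-run errors of finite-memory rules are studied by Hellman and Cover (1970) for a fixed state, and by Monte and Said (2013) for a Markov-switching state. A final strand concerns label recovery in hidden Markov models. Kaddouri and Ndaoud (2026) use the same two-threshold recursion for Gaussian noise and bound its risk up to constants. Pambukyan and Nersisyan (2026, Remark 3.7) use the elementary relation between the errors of a current and a one-period-old label, which we apply to each cluster separately. Our proofs rely on no results from these papers.

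Section 2 sets out the model and the band representation. Section 3 states the results, and Section 4 concludes. The appendix contains all proofs.

[^1]: We work from the version dated July 29, 2022. Our numbering and our description of its proofs refer to that version.

## 2 Methodology

In this section, we first recall the model and the classifier. We then rewrite the classifier in the form on which all proofs rest.

### 2.1 The shrinkage classifier

Observations are given by $x_t=c_t+\eta_t$, where $c_t\in\{0,1\}$ is the true cluster center. In each period, $c_t$ switches with probability $p$. The noise terms $\eta_t$ are i.i.d. with cdf $F$. The switches at different dates, the noise terms, and the vector of initial values are mutually independent. We need no moment conditions. We call $F$ *symmetric* if $F(-y)=1-F(y)$ for all $y$, which implies that $F$ is continuous.

For $0\le\varepsilon<1$ and an initial label $\hat c_0\in\{0,1\}$, the $\varepsilon$-classifier of CSLS is

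$$
\hat c_t=\mathbb 1\{(1-\varepsilon)x_t+\varepsilon\hat c_{t-1}>\tfrac12\}. \tag{1}
$$

The case $\varepsilon=0$ assigns each observation to the nearest center.

### 2.2 The band representation

Put $\delta=\varepsilon/(2(1-\varepsilon))$. The threshold for $x_t$ in (1) is $\frac12+\delta$ if $\hat c_{t-1}=0$, and $\frac12-\delta$ if $\hat c_{t-1}=1$. Hence

$$
\hat c_t=
\begin{cases}
0 & \text{if } x_t\le \frac12-\delta,\\
\hat c_{t-1} & \text{if } \frac12-\delta<x_t\le\frac12+\delta,\\
1 & \text{if } x_t>\frac12+\delta.
\end{cases} \tag{2}
$$

We call the middle interval the *band*. Given $c_t=i$, let $a_i$ be the probability that $x_t$ falls outside the band on the correct side, and let $r_i$ be the probability that it falls inside:

$$
\begin{aligned}
a_0&=F(\tfrac12-\delta), & r_0&=F(\tfrac12+\delta)-F(\tfrac12-\delta),\\
a_1&=1-F(-\tfrac12+\delta), & r_1&=F(-\tfrac12+\delta)-F(-\tfrac12-\delta).
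\end{aligned} \tag{3}
$$

In the notation of CSLS, $a_0=z_{10}$, $a_1=z_{01}$, $r_0=z_{00}-z_{10}=\tilde z_{00}$, and $r_1=z_{11}-z_{01}=\tilde z_{11}$. Throughout, $j=1-i$ denotes the other cluster.

## 3 Analytical results for the two-cluster model

This section states the results in the order and numbering of CSLS. We start with the one-step-ahead rate. This is the probability that $\hat c_t\ne c_t$, given the history up to $t-1$, when $\hat c_{t-1}=c_{t-1}$.

**Proposition 1.** *If $F$ is symmetric, the one-step-ahead rate equals*

$$
p\,F(-\tfrac12+\delta)+(1-p)\,F(-\tfrac12-\delta). \tag{4}
$$

The two arguments of $F$ are $(\varepsilon-\frac12)/(1-\varepsilon)$ and $-\frac12/(1-\varepsilon)$, as in CSLS. They use symmetry in their proof without listing it in the statement. It is needed: for $p=\varepsilon=0$ and $c_{t-1}=0$, the rate is $1-F(\frac12)$, while (4) gives $F(-\frac12)$.

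**Proposition 2.** *For $\mathrm N(0,\sigma^2)$ noise and $0<p<\frac12$, the unique minimizer of (4) is*

$$
\varepsilon^*=\frac{2\sigma^2\log\frac{1-p}{p}}{1+2\sigma^2\log\frac{1-p}{p}}. \tag{5}
$$

**Corollary 1.** *Let $F$ be symmetric, and suppose instead that $x_t=c_t+\beta(x_{t-1}-c_t)+\eta_t$. With $u_i=(1-2i)x_{t-1}+i$, the one-step-ahead rate equals*

$$
p\,F(\beta u_{1-c_{t-1}}-\tfrac12+\delta)+(1-p)\,F(\beta u_{c_{t-1}}-\tfrac12-\delta). \tag{6}
$$

We now return to $x_t=c_t+\eta_t$ and state the main theorem, whose proof does not use the three results above. From here on, $F$ need not be symmetric. Let $\pi_{i,t}=\mathbb P(c_t=i)$ and $q_{i,t}=\mathbb P(\hat c_t=i\mid c_t=i)$, with $q_{i,t}=0$ if $\pi_{i,t}=0$.

**Proposition 3.** *For any $F$, and whenever $\pi_{i,t+1}>0$,*

$$
q_{i,t+1}=a_i+r_i\,\frac{(1-p)\pi_{i,t}\,q_{i,t}+p\,\pi_{j,t}(1-q_{j,t})}{\pi_{i,t+1}}. \tag{7}
$$

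Since $\pi_{i,t+1}=(1-p)\pi_{i,t}+p\pi_{j,t}$, this is equation (12) of CSLS, written row by row.

For the long run we assume, as CSLS do, that $\pi_{i,t}\to\frac12$. Because $\pi_{i,t}-\frac12=(1-2p)^t(\pi_{i,0}-\frac12)$, this holds for every start if $0<p<1$, and for every $p$ if $c_0$ is uniform. Define

$$
h=r_0(1-r_1)+r_1(1-r_0),\qquad D=(1-r_0)(1-r_1)+ph.
$$

**Corollary 2.** *Suppose that $\pi_{i,t}\to\frac12$ and $D\neq0$. Then the limits $q_i=\lim_{t\to\infty} q_{i,t}$ exist and satisfy*

$$
\begin{pmatrix}q_0\\q_1\end{pmatrix}
=\begin{pmatrix}1-(1-p)r_0&pr_0\\ pr_1&1-(1-p)r_1\end{pmatrix}^{-1}
\begin{pmatrix}a_0+pr_0\\a_1+pr_1\end{pmatrix}. \tag{8}
$$

*The long-run misclassification rate is*

$$
m(\varepsilon):=\lim_{t\to\infty}\mathbb P(\hat c_t\ne c_t)
=1-\frac{a_0(1-r_1)+a_1(1-r_0)+ph}{2D}. \tag{9}
$$

Expanding gives $D=1-(1-p)(r_0+r_1)+(1-2p)r_0r_1$. This is both the determinant of the matrix in (8) and the denominator in equation (13) of CSLS. So (9) is their formula, and $D\ne0$ says exactly that it is defined. For $p>0$, the condition fails only if $r_0=r_1=1$, in which case the label almost surely never changes.

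**Corollary 3.** *Suppose that $\pi_{i,t}\to\frac12$ and that $F$ is differentiable at $\pm\frac12$. Write $F_0=F(\frac12)$, $F_1=F(-\frac12)$, $f_0=F'(\frac12)$, and $f_1=F'(-\frac12)$. Then $m(\varepsilon)$ exists for all small $\varepsilon\ge0$, and its right derivative at zero is*

$$
m'(0)=\tfrac14(f_0-f_1)+\tfrac12p\,(f_1F_0-f_0F_1)-\tfrac12(1-p)(f_0F_0-f_1F_1). \tag{10}
$$

*If $F$ is symmetric, then*

$$
m'(0)=-\tfrac12(1-2p)\,f_0\,(2F_0-1). \tag{11}
$$

*If in addition $p<\frac12$ and $f_0>0$, then $m'(0)<0$, so that $m(\varepsilon)<m(0)$ for all small $\varepsilon>0$.*

CSLS leave the condition $f_0>0$ implicit. It cannot be dropped, since (11) vanishes when $f_0=0$. For example, uniform noise on $[-\frac14,\frac14]$ already gives $m(0)=0$.

## 4 Conclusion

In the two-cluster model, shrinkage changes the treatment only of observations in a band around the decision boundary. Conditioning on this band yields the recursion, the long-run rate, and its derivative in a few lines each. It also explains the sign of the derivative. For symmetric noise with positive density at the boundary, the nearest center is correct about half the time within a narrow band. The previous label is correct more often than that when $p<\frac12$.

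## References

Custodio João, I., J. Schaumburg, A. Lucas, and B. Schwaab (2024). Dynamic nonparametric clustering of multivariate panel data. *Journal of Financial Econometrics 22*(2), 335–374. Working paper version dated July 29, 2022.

Hellman, M. E. and T. M. Cover (1970). Learning with finite memory. *Annals of Mathematical Statistics 41*(3), 765–782.

Kaddouri, I. and M. Ndaoud (2026). Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.

Monte, D. and M. Said (2013). The value of (bounded) memory in a changing world. *MPRA Paper No. 47595*.

Pambukyan, A. and H. Nersisyan (2026). Sliding-window detection of hidden regimes under stochastic switching. arXiv:2611.34905.

Schmitt, O. H. (1938). A thermionic trigger. *Journal of Scientific Instruments 15*(1), 24–26.

Schubert, S. and G. Radons (2017). Preisach models of hysteresis driven by Markovian input processes. arXiv:1706.05182.

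## A Proofs of propositions

We begin with the one-step-ahead results. Proposition 1 is the case $\beta=0$ of Corollary 1, so we prove the two together.

**Proof of Proposition 1 and Corollary 1.** Condition also on $c_t=i$. The displacement of $x_t$ from $i$ towards the other center is

$$
(1-2i)(x_t-i)=\beta u_i+(1-2i)\eta_t,
$$

and the last term has the continuous cdf $F$. By (2), up to a null event, an error occurs when this displacement exceeds $\frac12-\delta$ after a switch, or $\frac12+\delta$ after no switch. The respective probabilities are $F(\beta u_i-\frac12+\delta)$ and $F(\beta u_i-\frac12-\delta)$. Weighting the two cases by $p$ and $1-p$ gives (6). □

**Proof of Proposition 2.** As in CSLS, we differentiate. With $f$ the $\mathrm N(0,\sigma^2)$ density, the derivative of (4) with respect to $\delta$ is

$$
f(\tfrac12+\delta)\,\big[p\,e^{\delta/\sigma^2}-(1-p)\big].
$$

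It changes sign once, from negative to positive, at $\delta=\sigma^2\log\frac{1-p}{p}>0$. Substituting this value into $\varepsilon=2\delta/(1+2\delta)$ gives (5). □

The remaining three proofs establish the main theorem.

**Proof of Proposition 3.** The noise $\eta_{t+1}$ is independent of $(\hat c_t,c_{t+1})$, so (2) gives

$$
q_{i,t+1}=a_i+r_i\,\mathbb P(\hat c_t=i\mid c_{t+1}=i).
$$

The switch at time $t+1$ is independent of $(\hat c_t,c_t)$, so

$$
\mathbb P(\hat c_t=i,\ c_{t+1}=i)=(1-p)\pi_{i,t}\,q_{i,t}+p\,\pi_{j,t}(1-q_{j,t}).
$$

Together these give (7). □

**Proof of Corollary 2.** *Existence of the limit.* Since $\pi_{i,t}\to\frac12$, the fraction in (7) equals $(1-p)q_{i,t}+p(1-q_{j,t})+o(1)$. The numbers $\omega_i=\limsup_t q_{i,t}-\liminf_t q_{i,t}$ therefore satisfy

$$
\omega_i\le r_i\,[(1-p)\omega_i+p\,\omega_j].
$$

Suppose that the larger one, $\omega_i$, is positive. The inequality forces $r_i=1$. Unless $p=0$, it also forces $\omega_j=\omega_i$, and hence $r_j=1$ in the same way. In either case $D=0$, a contradiction. So both sequences converge.

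*Value of the limit.* Letting $t\to\infty$ in (7) gives

$$
q_i=a_i+r_iw_i,\qquad w_i:=(1-p)q_i+p(1-q_j). \tag{A.1}
$$

This is the linear system in (8), whose determinant is $D\neq0$. Put $s=q_0+q_1$, so that $m=1-s/2$. Then $w_i=q_i-p(s-1)$, and (A.1) reads

$$
(1-r_i)q_i=a_i-p\,r_i(s-1).
$$

Multiply by $1-r_j$ and add over $i$:

$$
(1-r_0)(1-r_1)\,s=a_0(1-r_1)+a_1(1-r_0)-ph\,(s-1).
$$

Solving this equation for $s$ gives (9). □

**Proof of Corollary 3.** As $\varepsilon\downarrow0$, we have $\delta=\varepsilon/2+o(\varepsilon)$, so (3) gives

$$
a_i(\varepsilon)=a_i(0)-\tfrac12\varepsilon f_i+o(\varepsilon),\qquad r_i(\varepsilon)=\varepsilon f_i+o(\varepsilon).
$$

In particular $D\to1$, so Corollary 2 applies for small $\varepsilon$. Since $0\le w_i\le1$, equation (A.1) shows that $q_i(\varepsilon)\to a_i(0)=q_i(0)$, and hence that $w_i(\varepsilon)\to w_i(0)$. Using (A.1) once more,

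$$
q_i(\varepsilon)-q_i(0)=\varepsilon f_i\,\big(w_i(0)-\tfrac12\big)+o(\varepsilon).
$$

Therefore

$$
m'(0)=-\tfrac12 f_0\big(w_0(0)-\tfrac12\big)-\tfrac12 f_1\big(w_1(0)-\tfrac12\big).
$$

From $q_0(0)=F_0$ and $q_1(0)=1-F_1$ we get

$$
w_0(0)=(1-p)F_0+pF_1,\qquad w_1(0)=1-(1-p)F_1-pF_0,
$$

and substituting these gives (10).

If $F$ is symmetric, then $f_1=f_0$ and $F_1=1-F_0$. Both terms $w_i(0)-\frac12$ then equal $(1-2p)(F_0-\frac12)$, which gives (11). Finally, $f_0>0$ implies $F_0>F(0)=\frac12$, so (11) is negative for $p<\frac12$. □
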